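\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,microtype,amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwData}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\POne}{\mathrm{P}_1}
\newcommand{\FL}{\mathrm{FL}}
\newcommand{\FP}{\mathrm{FLP}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vect}[1]{\lVert #1 \rVert}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hgt}{\mathrm{ht}}
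\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\id}{\mathit{id}}
\newcommand{\nx}{\mathit{nx}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Last}{\mathit{Last}}

\begin{document}

\begin{frontmatter}
\title{Fluted Logic Meets Presburger Arithmetic and Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We study the fluted fragment of first-order logic with linear inequalities and congruences between numbers of witnesses. Its one-variable part is Bednarczyk's $\NP$-complete logic~$\POne$. We show that, over finite structures, the whole logic reduces to its one-variable part. This remains true with one strict partial order or, in the absence of equality, with one arbitrary transitive relation. The reduction also works when any further numerical predicates are added.

For Presburger constraints and every $m \geq 2$, finite satisfiability with $m$ variables is $(m{-}1)$-$\NExpTime$-complete, and it is $m$-$\NExpTime$-complete with one strict partial order. With one arbitrary transitive relation it is decidable without equality and undecidable with equality. We also prove that Presburger modal logic is $\ExpSpace$-complete over finite transitive frames.
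\end{abstract}

\begin{keyword}
finite satisfiability \sep computational complexity \sep fluted fragment \sep transitivity \sep Presburger arithmetic
\end{keyword}
\end{frontmatter}

\section{Introduction}

Few decidable fragments of first-order logic survive the addition of cardinality comparison. The one-variable fragment does. Bednarczyk~\cite{Bed20} extended it with arbitrary linear inequalities and congruences between counting terms, and proved that finite satisfiability of the resulting logic~$\POne$ is $\NP$-complete (see also~\cite{KR07,PH08}). With two variables, modulo counting is still decidable~\cite{BKT20}, but cardinality comparison and percentages are not~\cite{GOR99,BOPT21}. One remedy is to count only along guards. The guarded two-variable fragment with such constraints is decidable~\cite{BOPT21}, and in fact $\ExpTime$-complete~\cite{BLT25}. Global constraints may be added to it, provided that no inequality mixes local and global counts~\cite{BLPT26}.

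In this paper we restrict the \emph{order} of variables instead. In the \emph{fluted fragment}, the arguments of every atom are the most recently quantified variables, listed in the order of quantification. There are no guards, and there is no bound on the number of variables. The fragment is decidable and non-elementary~\cite{PST19}. It stays decidable with threshold counting~\cite{PH21} and with periodic counting~\cite{Koj25}. Pratt-Hartmann and Tendera~\cite{PT23} combined threshold counting with one transitive relation. They obtained an $(m{+}1)$-$\NExpTime$ upper bound for $m$ variables, and showed that a second transitive relation leads to undecidability. The quantifiers of these logics test a single count against a fixed set of numbers. Comparisons between several counts have been treated in description logics and modal logics which essentially lie within the two-variable fluted fragment~\cite{BBR20,BLPT26,DL10}.

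\subsection{Our contribution}

We consider the fluted fragment with all Presburger constraints, denoted~$\FP$, and its $m$-variable part~$\FP^m$. Thus $\FP^1$ is~$\POne$. Constraints may be nested, and they may mix local and global counts. We prove the following about finite satisfiability, for every $m \geq 2$.

\begin{center}
\begin{tabular}{lll}
\hline
distinguished relation & without equality & with equality\\
\hline
none & $(m{-}1)$-$\NExpTime$-complete & $(m{-}1)$-$\NExpTime$-complete\\
a strict partial order & $m$-$\NExpTime$-complete & $m$-$\NExpTime$-complete\\
a transitive relation & decidable, $m$-$\NExpTime$-hard & undecidable\\
\hline
\end{tabular}
\end{center}

All five decidability results come from one transfer theorem (Theorem~\ref{thm:transfer}), which does not depend on the arithmetic. Whatever numerical predicates are added to the language, finite satisfiability of the fluted logic is decidable exactly when that of its one-variable part is. The main ingredient is a combinatorial fact (Lemma~\ref{lem:few}). A transitive relation on a finite coloured set can be replaced by one with boundedly many successor sets, without giving any colour a new vector of successor counts. For arbitrary transitive relations our bound is non-elementary, and we do not determine the exact complexity of that case.

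We then turn to Presburger modal logic. We prove that it is $\ExpSpace$-complete over finite transitive frames, and also over finite strict partial orders (Theorem~\ref{thm:modal}).

\subsection{Our motivations}

The paper~\cite{Bed20} asks how far the method of sparse solutions from~\cite{PH08} reaches, and which classical fragments tolerate Presburger constraints. Transitive relations are a demanding test for both questions. They are needed to count all descendants, parts or subordinates of an object. However, an element cannot then choose its successors independently, because whatever it sees is also counted by everything above it. On words, counting of this kind quickly becomes undecidable~\cite{BM21}.

A second motivation is modal. Presburger modal logic is $\PSpace$-complete over unrestricted finitely branching frames~\cite{DL10}, and over Euclidean frames it reduces to~$\POne$~\cite{Bed20}. For graded modalities, Kazakov and Pratt-Hartmann~\cite{KP09} showed that the transitive case is harder, namely $\NExpTime$-complete. A recent preprint~\cite{MC26} proves completeness and decidability for a modal logic with counting terms over several frame classes, including transitive frames. We know of no earlier tight bound for Presburger constraints over such frames.

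\section{Preliminaries}

All structures are finite and non-empty. Signatures consist of predicates of positive arity. Numbers in formulae are written in binary, and $|\varphi|$ is the length of~$\varphi$. We put $[N]=\{0,\ldots,N-1\}$, and logarithms are to base~$2$.

\subsection{Integer linear programming}

We use two known results.

\begin{lemma}[\cite{ADEOW18}]\label{lem:sparse}
If a system of $I$ linear equations with coefficients in $\{0,1\}$ and arbitrary right-hand sides is solvable over~$\N$, then it has a solution over~$\N$ with at most $I\log(4I)$ non-zero unknowns.
\end{lemma}

\begin{theorem}[\cite{Bed20}]\label{thm:pone}
Finite satisfiability of~$\POne$ is $\NP$-complete.
\end{theorem}

\subsection{Syntax and semantics}

Let $\cQ$ be a set of names of \emph{numerical predicates}, i.e., relations on~$\N$. We assume that it contains the unary predicates ``$=0$'' and ``$=1$''. The formulae of $\FL(\cQ)$ of \emph{level}~$\ell\geq0$ are the Boolean combinations of the following:
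\begin{itemize}
\item atoms $P(x_i,x_{i+1},\ldots,x_\ell)$ with $1\leq i\leq\ell$ and, if $\ell\geq2$, the atom $x_{\ell-1}=x_\ell$;
\item \emph{constraints} $Q(\sharp_{x_{\ell+1}}[\psi_1],\ldots,\sharp_{x_{\ell+1}}[\psi_r])$, where $Q\in\cQ$ and each $\psi_i$ has level $\ell+1$.
\end{itemize}
The term $\sharp_{x}[\psi]$ denotes the number of values of $x$ satisfying~$\psi$. Sentences are formulae of level~$0$, and $\FL^m(\cQ)$ consists of the sentences using only $x_1,\ldots,x_m$. We write $\FP$ and $\FP^m$ when $\cQ$ consists of all linear inequalities and linear congruences with integer coefficients.

We distinguish one binary predicate~$T$ and work in three \emph{settings}.
\begin{itemize}
\item In the \emph{plain} setting, $T$ does not occur.
\item In the \emph{ordered} setting, $T$ must be a strict partial order, i.e., transitive and irreflexive.
\item In the \emph{transitive} setting, $T$ must be transitive, and equality between variables does not occur.
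\end{itemize}

\subsection{Expressive power}

Ordinary, threshold, modulo, percentage and H\"artig quantifiers are special cases of Presburger constraints. For example, if $T$ leads from an employee to all direct and indirect subordinates, then
$$\forall x_1\big(\mathit{Manager}(x_1)\rightarrow 10\cdot\sharp_{x_2}[T(x_1,x_2)\wedge \mathit{Engineer}(x_2)]\geq\sharp_{x_2}[\mathit{Engineer}(x_2)]\big)$$
says that every manager is above at least a tenth of all engineers.

At level~$\ell$ we may also use \emph{block atoms} $P(x_i,\ldots,x_j)$ with $j\leq\ell$. Indeed, a fresh $\ell$-ary predicate $P'$ is forced to agree with such an atom by the fluted sentence
$$\forall x_1\ldots x_j\big((P\rightarrow\forall x_{j+1}\ldots x_\ell\,P')\wedge(\neg P\rightarrow\forall x_{j+1}\ldots x_\ell\,\neg P')\big).$$

\subsection{Colours and successor sets}

Suppose that every element $a$ of a finite set $A$ has a colour $\col(a)$ from a set $C$ of size~$c$. For $X\subseteq A$, the vector $\vect{X}\in\N^C$ lists the number of elements of each colour in~$X$. For a binary relation $T$ on $A$, the \emph{successor set} of $a$ is $T(a)=\{b\mid (a,b)\in T\}$, and we say that $a$ \emph{sees} its members. Transitivity means that $b\in T(a)$ implies $T(b)\subseteq T(a)$.

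\begin{definition}
A relation $T'$ on $A$ \emph{imitates} $T$ if for every $a\in A$ there is $b\in A$ with $\col(b)=\col(a)$ and $\vect{T'(a)}=\vect{T(b)}$.
\end{definition}

An imitation of an imitation of $T$ is again an imitation of~$T$.

\section{The finite satisfiability of fluted Presburger logic}

\subsection{Overview of the method}

We remove variables one at a time and keep the domain fixed. As long as there are at least three variables, this does not affect~$T$. When two variables remain, a constraint evaluated at $a$ cannot tell \emph{which} elements $a$ sees, only how many of each colour. Hence $T$ can be replaced by any imitation. We find an imitation with boundedly many successor sets and name these sets by unary predicates. Transitivity then becomes a one-variable statement.

\subsection{Few successor sets suffice}

We first bound the depth of the relation.

\begin{lemma}\label{lem:rank}
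Every transitive relation on $A$ contains a transitive imitation $T$ whose successor sets $S$ have ranks $\rk(S)\in[c]$ such that
\begin{equation}\label{eq:rank}
b\in S\quad\text{implies}\quad T(b)=S\ \text{ or }\ \rk(T(b))<\rk(S).
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be inclusion-minimal among the transitive imitations contained in the given relation. We claim that if $b\in T(a)$ and $\col(b)=\col(a)$, then $T(b)=T(a)$. Otherwise replace $T(a)$ by its proper subset~$T(b)$. The result is a smaller imitation. To see that it is transitive, take a path $x,y,z$ in it, which is also a $T$-path. If $x\neq a$, then $z\in T(x)$, and this set is unchanged. If $x=a$, then $y\in T(b)$ and so $z\in T(b)$. This contradicts minimality.

Let $\rk(S)$ be the number of colours of those $b\in S$ for which $T(b)\neq S$. By the claim, $\col(b)$ is never counted in $\rk(T(b))$, so all ranks are below~$c$. Now let $b\in S$ and $T(b)\subsetneq S$. Every colour counted for $T(b)$ is counted for $S$, and $\col(b)$ is counted for $S$ only. This gives~\eqref{eq:rank}.
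\end{proof}

The rank $\rk(a)$ of an element is the rank of $T(a)$.

\begin{lemma}\label{lem:few}
Let $A$ be a finite set coloured with $c$ colours.
\begin{enumerate}
\item[(a)] Every transitive relation on $A$ is imitated by a transitive relation with at most $f(c)$ distinct successor sets, where $f$ is a fixed computable function.
\item[(b)] Every strict partial order on $A$ is imitated by a strict partial order with at most $2^{O(c^2)}$ distinct successor sets.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the relation $T$ is as in Lemma~\ref{lem:rank}. In both parts we build a family $\cS$ of sets in stages $h=c-1,\ldots,0$.

(a) Start with $\cS=\emptyset$. At stage $h$, call two elements of rank $h$ similar if they have the same colour and belong to the same members of~$\cS$. Choose a representative of each similarity class, and add the successor sets of the representatives to~$\cS$. Then let $a$ have rank $h$ and representative~$a^*$. Put $T'(a)=T(a)$ if this set is now in~$\cS$, and $T'(a)=T(a^*)$ otherwise.

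The relation $T'$ imitates $T$, and its successor sets lie in the final family~$\cS$. For transitivity it suffices to show that $a\in S\in\cS$ implies $T'(a)\subseteq S$. If $\rk(S)>\rk(a)$, then $S$ was present before stage $\rk(a)$. So $a^*\in S$, and $S$ contains both $T(a)$ and~$T(a^*)$. Otherwise $T(a)=S$ by~\eqref{eq:rank}. Then $S$ was added at stage $\rk(a)$, and $T'(a)=S$. Each stage adds at most $c\,2^{|\cS|}$ sets, which defines~$f$.

(b) By irreflexivity and~\eqref{eq:rank}, every element sees only elements of smaller rank. We assign a weight $\mu(a)\in\N$ to every element. Start with $\cS=\{A\}$. At stage $h$, for $S\in\cS$ and $t\in C$, let $S_{h,t}$ consist of the elements of $S$ of rank $h$ and colour~$t$. Consider the equations
$$\sum_{a\in S_{h,t}}\mu(a)=|S_{h,t}|\qquad(S\in\cS,\ t\in C).$$
There are $I=c|\cS|$ of them, and setting all weights to $1$ solves them. By Lemma~\ref{lem:sparse}, fix a solution with at most $I\log(4I)$ non-zero weights. Add $T(a)$ to $\cS$ for every $a$ of rank $h$ with $\mu(a)>0$.

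After the last stage, replace every $a$ by $\mu(a)$ copies of the same colour. Let a copy of $a$ see a copy of $b$ iff $b\in T(a)$. This is a strict partial order. If $\mu(a)>0$, then $T(a)$ belonged to $\cS$ at all stages below $\rk(a)$, and these are the stages at which its members received their weights. So every copy of $a$ has a successor set with vector $\vect{T(a)}$. For the same reason the new domain has vector $\vect{A}$, and we identify it with $A$ by a colour-preserving bijection. We have obtained an imitation with at most $|\cS|$ successor sets.

Finally, put $\lambda=\log(4c|\cS|)$. A stage multiplies $|\cS|$ by at most $2c\lambda$, so it increases $\lambda$ by at most $\log(2c\lambda)$. After $c$ stages we have $\lambda=O(c\log(2c))$.
\end{proof}

\subsection{Getting rid of all but two variables}

The next step is a version of the usual elimination of variables in fluted logic~\cite{PST19,PH21}. Its underlying idea, that tuples with the same requirements can be made to behave alike, is the homogeneity used by Kojelis~\cite{Koj25}.

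\begin{lemma}\label{lem:elim}
Let $m\geq3$ and $\varphi\in\FL^m(\cQ)$. In time $2^{O(|\varphi|)}$ one can compute $\varphi'\in\FL^{m-1}(\cQ)$ with the following property. An interpretation of the predicates of $\varphi$ of arity below $m$ expands to a model of $\varphi$ iff it expands to a model of~$\varphi'$. The symbols $T$ and $=$ occur in $\varphi'$ only if they occur in~$\varphi$.
\end{lemma}

\begin{proof}
Let $\theta_1,\ldots,\theta_r$ be the constraints of level $m-1$ in~$\varphi$. Their arguments are quantifier-free, and they contain all occurrences of $m$-ary predicates. Replace each $\theta_i$ by a fresh atom $q_i(x_1,\ldots,x_{m-1})$, obtaining~$\varphi^-$.

For each $\sigma\in\{0,1\}^r$ take a fresh predicate $W_\sigma$ of arity $m-2$. For each $m$-ary predicate $P$ take also a fresh predicate $P_\sigma$ of arity $m-1$. Let $q_\sigma$ be the conjunction of the atoms $q_i$, negated according to~$\sigma$. Form the corresponding conjunction of the~$\theta_i$, replace each $P(x_1,\ldots,x_m)$ in it by $P_\sigma(x_2,\ldots,x_m)$, and lower all variable indices by one. Call the result~$\theta_\sigma$. It is a formula of level $m-2$, since $x_1$ occurred only in $m$-ary atoms. Put
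$$\varphi'=\varphi^-\wedge\bigwedge_\sigma\Big(\forall x_1\ldots x_{m-1}\big(q_\sigma\rightarrow W_\sigma(x_2,\ldots,x_{m-1})\big)\wedge\forall x_1\ldots x_{m-2}\big(W_\sigma\rightarrow\theta_\sigma\big)\Big).$$

Given a model of $\varphi$, interpret $q_i$ by~$\theta_i$. Let $W_\sigma(\bar s)$ hold iff $q_\sigma(a,\bar s)$ holds for some~$a$. In that case fix one such $a$ and let $P_\sigma(\bar s,b)$ hold iff $P(a,\bar s,b)$ does. This gives a model of~$\varphi'$.

Conversely, take a model of~$\varphi'$. Every tuple $(a,\bar s)$ satisfies exactly one~$q_\sigma$. Let $P(a,\bar s,b)$ hold iff $P_\sigma(\bar s,b)$ does. As $\bar s$ satisfies $\theta_\sigma$, each $\theta_i$ agrees with $q_i$ at $(a,\bar s)$. So $\varphi$ holds.
\end{proof}

\subsection{Getting rid of the second variable}

\begin{lemma}\label{lem:two}
In each of the three settings, from $\varphi\in\FL^2(\cQ)$ one can compute $\varphi^*\in\FL^1(\cQ)$ such that an interpretation of the unary predicates of $\varphi$ expands to a model of $\varphi$ iff it expands to a model of~$\varphi^*$. This takes exponential time in the plain setting and doubly exponential time in the ordered setting.
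\end{lemma}

\begin{proof}
Replace the constraints $\theta_i$ of level $1$ by fresh unary atoms $q_i$, obtaining a one-variable sentence~$\varphi^-$. The colours are the $1$-types over all unary predicates, including the~$q_i$, so $c=2^{O(|\varphi|)}$. For a colour $t$, let $\theta_t$ be the conjunction of the $\theta_i$, negated as the $q_i$ are in~$t$.

Let $K$ be the relevant bound from Lemma~\ref{lem:few}. We treat the plain setting as the ordered one with empty $T$ and $K=1$. For $j\in[K]$ and $t\in C$ take fresh unary predicates $S_j$, $L_j$ and $E_{t,j}$, and a fresh unary predicate $P_{t,j}$ for each binary $P\neq T$. The set $L_j$ will consist of the elements with successor set~$S_j$. The sentence $\varphi^*$ is the conjunction of $\varphi^-$ with the following statements.
\begin{enumerate}
\item[(i)] Every element lies in exactly one~$L_j$.
\item[(ii)] If $S_i\cap L_j\neq\emptyset$, then $S_j\subseteq S_i$. In the ordered setting, also $S_j\cap L_j=\emptyset$.
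\item[(iii)] If $L_j$ has an element of colour $t$, then $E_{t,j}$ consists of exactly one such element, and $\theta_{t,j}$ holds. The sentence $\theta_{t,j}$ is obtained from $\theta_t$ by replacing $T(x_1,x_2)$, $x_1=x_2$ and $P(x_1,x_2)$ by $S_j(x_2)$, $E_{t,j}(x_2)$ and $P_{t,j}(x_2)$, and then renaming $x_2$ to~$x_1$.
\end{enumerate}
These are sentences of $\FL^1(\cQ)$, of total size polynomial in $|\varphi|$, $c$ and~$K$.

Take a model of $\varphi$, interpret $q_i$ by $\theta_i$, and let $T'$ be the imitation from Lemma~\ref{lem:few}. Let the $S_j$ list its successor sets, with repetitions if necessary. Put $a$ into $L_j$ for the first $j$ with $T'(a)=S_j$. Then (i) and (ii) hold. If $L_j$ has an element $e$ of colour $t$, put $E_{t,j}=\{e\}$, and choose $b$ of colour $t$ with $\vect{T(b)}=\vect{S_j}$. Some colour-preserving permutation $\pi$ of the domain maps $T(b)$ onto~$S_j$. In the ordered setting $b\notin T(b)$ and $e\notin S_j$, so we can also arrange that $\pi(b)=e$. Put $P_{t,j}=\pi(P(b))$. Every counting term of $\theta_{t,j}$ now has the value of the corresponding term of $\theta_t$ at~$b$. Hence (iii) holds.

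Conversely, take a model of $\varphi^*$, and put $T(a)=S_j$ for $a\in L_j$. By (ii) this relation is transitive, and in the ordered setting it is irreflexive. Let $a\in L_j$ have colour $t$, and let $E_{t,j}=\{e\}$. In the transitive setting put $P(a)=P_{t,j}$. In the ordered setting let $P(a)$ be the image of $P_{t,j}$ under the transposition of $a$ and~$e$. This transposition preserves colours, and it preserves $S_j$ because $a,e\notin S_j$. In both cases $\theta_{t,j}$ implies that $a$ satisfies~$\theta_t$. So each $q_i$ agrees with $\theta_i$, and $\varphi$ holds.
\end{proof}

\subsection{Algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Finite satisfiability test for $\FL(\cQ)$}\label{algo:main}
\KwData{A sentence $\varphi\in\FL^m(\cQ)$ with $m\geq2$, in one of the three settings}
Apply Lemma~\ref{lem:elim} until two variables remain.\;
Compute $\varphi^*$ by Lemma~\ref{lem:two}.\;
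Accept iff the one-variable sentence $\varphi^*$ has a finite model.\;
\end{algorithm}

The first line of Algorithm~\ref{algo:main} costs $m-2$ exponentials and leaves $T$ and the original unary predicates untouched. Lemmas~\ref{lem:elim} and~\ref{lem:two} therefore give our main theorem.

\begin{theorem}\label{thm:transfer}
In the plain, ordered and transitive settings, from any $\varphi\in\FL^m(\cQ)$ one can compute $\varphi^*\in\FL^1(\cQ)$ whose finite models have the same reducts to the unary predicates of $\varphi$ as the finite models of~$\varphi$. Hence finite satisfiability of $\FL(\cQ)$ is decidable iff that of $\FL^1(\cQ)$ is. For fixed $m\geq2$, the translation takes $(m{-}1)$-fold exponential time in the plain setting and $m$-fold exponential time in the ordered setting.
\end{theorem}

\begin{corollary}\label{cor:upper}
Finite satisfiability of $\FP$ is decidable in all three settings. For $\FP^m$ with $m\geq2$, it is in $(m{-}1)$-$\NExpTime$ in the plain setting and in $m$-$\NExpTime$ in the ordered setting. In all three settings, the vectors of cardinalities of the unary predicates in the finite models of a sentence form an effectively semilinear set.
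\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pone} to~$\varphi^*$. For the last claim, $\varphi^*$ amounts to a quantifier-free Presburger formula about the numbers of elements of each $1$-type.
\end{proof}

Theorem~\ref{thm:transfer} also applies beyond Presburger arithmetic. For instance, we may add constraints saying that one count divides another, since the existential theory of addition and divisibility is decidable~\cite{Lip78}.

\section{Lower bounds}

Fix $m\geq2$. For $n\geq1$ put $N_1=2^n$ and $N_{k+1}=2^{N_k}$. A \emph{tiling system} consists of a finite set of tiles, horizontal and vertical compatibility relations, and a tile prescribed for the origin. Given such a system and $n$ in unary, it is $k$-$\NExpTime$-hard to decide whether the square of side $N_k$ can be tiled. The same holds for side $\sqrt{N_k}$ when $k\geq2$. Both facts follow from the standard encoding of Turing machines by tilings~\cite{BGG97}.

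The construction in~\cite{PST19} spends two variables on each exponential, and we need to spend only one. Our sentences contain no equality until Section~\ref{sec:undec}.

\subsection{Registers}

A \emph{$1$-register} $r$ on $\ell$-tuples is a list of $n$ predicates of arity~$\ell$. Read as bits, they assign a value $r[\bar s]\in[N_1]$ to each tuple~$\bar s$. We say that \emph{scale $k$ is indexed} if a designated $k$-register $\id_k$ on single elements maps a designated set $I_k$ bijectively onto~$[N_k]$. In that case a \emph{$(k{+}1)$-register} on $\ell$-tuples is a predicate $r$ of arity $\ell+1$, with values
$$r[\bar s]=\sum\big\{2^{\id_k[x]}\ \big|\ x\in I_k\text{ and }r(x,\bar s)\big\}\ \in\ [N_{k+1}].$$
Every assignment of values to tuples is realised by some interpretation of the register.

\begin{lemma}\label{lem:test}
Fix $k,\ell\geq1$. Let $r,r'$ be $k$-registers on $\ell$-tuples, and let $\psi$ be a Boolean combination of block atoms. In polynomial time one can compute a sentence of $\FP^{k+\ell}$ with the following property. A structure in which the scales below $k$ are indexed expands to a model of this sentence iff all its tuples satisfy
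\begin{equation}\label{eq:test}
r[x_1,\ldots,x_\ell]=r'[x_2,\ldots,x_{\ell+1}]\ \Longrightarrow\ \psi(x_1,\ldots,x_{\ell+1}).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$, for all $\ell$ at once. For $k=1$, condition~\eqref{eq:test} is itself a Boolean combination of block atoms.

Let $r,r'$ be $(k{+}1)$-registers. The idea is that a tuple violating $\psi$ must name a position at which the two values differ. Take fresh $k$-registers $\iota,p,p'$ on $(\ell{+}1)$-tuples, fresh $(\ell{+}1)$-ary predicates $b,b'$, and a fresh $(\ell{+}2)$-ary predicate~$E$. We enforce $\iota[x,\bar s]=\id_k[x]$ by copying block atoms, which takes at most $\ell+2$ variables. For all elements $x,y$ and all $\ell$-tuples $\bar s$ we require:
\begin{enumerate}
\item[(a)] if $\iota[x,\bar s]=p'[\bar s,y]$ and $x\in I_k$, then $E(x,\bar s,y)$ and $r'(x,\bar s)\leftrightarrow b'(\bar s,y)$;
\item[(b)] $\sharp_y[I_k(y)\wedge E(x,\bar s,y)]\leq1$;
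\item[(c)] if $p[x,\bar s]=p'[\bar s,y]$, then $b(x,\bar s)\leftrightarrow b'(\bar s,y)$;
\item[(d)] if $\iota[x,\bar s]=p[\bar s,y]$, $x\in I_k$ and $r(x,\bar s)\leftrightarrow b(\bar s,y)$, then $\psi(\bar s,y)$.
\end{enumerate}
Conditions (a), (c) and (d) have the form~\eqref{eq:test} with parameters $k$ and $\ell+1$. By induction, $k+\ell+1$ variables suffice.

Assume (a)--(d). By (a) and (b), for each $\bar s$ the map $y\mapsto p'[\bar s,y]$ is injective on~$I_k$. As $|I_k|=N_k$, it is onto~$[N_k]$. By (a), $b'(\bar s,y)$ is the bit of $r'[\bar s]$ at position $p'[\bar s,y]$. Surjectivity and (c) now show that $b(x,\bar s)$ is the bit of $r'[\bar s]$ at position $p[x,\bar s]$, for all $x$ and~$\bar s$. Suppose that a tuple $(\bar s,y)$ satisfies the premise of~\eqref{eq:test}. By the last observation, applied to this tuple, $b(\bar s,y)$ is the bit of $r[\bar s]$ at position $p[\bar s,y]$. Condition (d), for the element $x\in I_k$ naming this position, gives $\psi(\bar s,y)$.

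Conversely, assume~\eqref{eq:test}. Put $p'[\bar s,y]=\id_k[y]$, and let $E(x,\bar s,y)$ hold iff $\id_k[x]=\id_k[y]$. For each $(\ell{+}1)$-tuple, let $p$ name a position where the two values in~\eqref{eq:test} differ, if there is one, and any position otherwise. Let $b$ and $b'$ be the bits described above. Then (a)--(d) hold.
\end{proof}

\subsection{Indexing the scales}

Lemma~\ref{lem:test} makes a predicate true whenever two values are equal, but does not make it false when they differ. Cardinality comparison supplies this converse.

We use sets $U_k,Z_k$ for $1\leq k\leq m$, and maintain the invariant
\begin{equation}\label{eq:size}
|U_k|=N_k\cdot|Z_k|>0.
\end{equation}
For $k=1$ we state it directly. For each $k<m$ we take $k$-registers $\id_k,\nx_k$ on elements, sets $I_k,D_k,\Last_k\subseteq U_k$, and binary predicates $\Eq_k,\Next_k$. For all $x,y\in U_k$ we require:
\begin{enumerate}
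\item[(R1)] If $\id_k[x]=\id_k[y]$ or $\nx_k[x]=\nx_k[y]$, then $\Eq_k(x,y)$. If $\nx_k[x]=\id_k[y]$, then $\Next_k(x,y)$.
\item[(R2)] $|\Eq_k(x)|\leq|Z_k|$ and $|\Next_k(x)|\leq|Z_k|$.
\item[(R3)] $|\Eq_k(x)\cap I_k|=1$ and $|\Last_k\cap I_k|=1$. If $x\in\Last_k$, then $\Eq_k(x)\subseteq\Last_k$.
\item[(R4)] Let $\delta(x)=|\Eq_k(x)\cap D_k|$ and $\delta^+(x)=|\Next_k(x)\cap D_k|$. Then $\delta(x)>0$. If $x\notin\Last_k$, then $\delta^+(x)=2\delta(x)$. If $x\in\Last_k$, then $\delta^+(x)=|Z_{k+1}|$ and $2\delta(x)=|U_{k+1}|$.
\end{enumerate}
By Lemma~\ref{lem:test}, these requirements form a sentence $\rho\in\FP^m$ of size polynomial in~$n$.

\begin{lemma}\label{lem:ruler}
Every model of $\rho$ satisfies~\eqref{eq:size} for all $k\leq m$. For $k<m$, scale $k$ is indexed and $\id_k$ splits $U_k$ into $N_k$ classes of size~$|Z_k|$. The register $\nx_k$ induces a cyclic permutation of all these classes, and $\Last_k$ is one of them. For $x\in U_k$, the set $\Eq_k(x)$ is the class of $x$, and $\Next_k(x)$ is the next class.

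Conversely, $\rho$ has a model for any positive sizes of the sets $Z_k$ such that $|Z_k|\geq N_{k+1}|Z_{k+1}|$ for all $k<m$.
\end{lemma}

\begin{proof}
Assume that~\eqref{eq:size} holds for $k<m$ and that the lower scales are indexed. By (R1) and (R2), $\id_k$ takes each value at most $|Z_k|$ times on~$U_k$. By~\eqref{eq:size}, it takes each value exactly $|Z_k|$ times. So $\Eq_k(x)$ is the class of $x$, and $\Next_k(x)$ is the class with value $\nx_k[x]$. By (R3), scale $k$ is indexed and $\Last_k$ is a class.

By (R1), different classes use disjoint sets of $\nx_k$-values. There are $N_k$ classes and $N_k$ values, so $\nx_k$ induces a permutation of the classes. The positive number $\delta$ doubles at each step, except at the step leaving $\Last_k$. Hence every cycle contains $\Last_k$, and there is only one cycle. Along it, $\delta$ grows from $|Z_{k+1}|$ to $2^{N_k-1}|Z_{k+1}|$. This proves~\eqref{eq:size} for $k+1$.

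For the converse, take classes of the prescribed sizes and let $\nx_k=\id_k+1$ modulo~$N_k$. Let $\Last_k$ be class $N_k-1$, and put $2^i|Z_{k+1}|$ elements of class $i$ into~$D_k$. Interpret the other predicates as described, and apply Lemma~\ref{lem:test}.
\end{proof}

From now on $N=N_{m-1}$, and we omit the index $m-1$. We number the classes of $U$ by $[N]$ along the cycle, ending with~$\Last$. The first class can be marked by a unary predicate, as it equals $\Next(x)$ for $x\in\Last$.

\subsection{Encoding tilings}

\begin{lemma}\label{lem:plain}
In the plain setting, finite satisfiability of $\FP^m$ is $(m{-}1)$-$\NExpTime$-hard.
\end{lemma}

\begin{proof}
We add to $\rho$ a set $G$ of size~$N^2$. For $m=2$ its size is stated directly. For $m>2$ we use a second copy of (R4) at scale $m-2$, with a fresh set in place of $D_{m-2}$, factor $4$ in place of $2$, and initial value~$1$.

Every $x\in G$ carries one tile and has $(m{-}1)$-registers $a_e,a_e^+$ for $e=1,2$. For $y\in U$, we require $E_e(x,y)$ whenever $a_e[x]=\id[y]$ or $a_e^+[x]=\nx[y]$. We also require $|E_e(x)|\leq|Z|$. Then $E_e(x)$ is the class with value $a_e[x]$, which we call the $e$-th coordinate of~$x$. Moreover, $a_e^+[x]$ is the value of the next class. Using $E_e$, the element $x$ can test whether a coordinate is first or last.

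For $x,y\in G$, we require $A_e(x,y)$ whenever $a_e[x]=a_e[y]$, and $A_e^+(x,y)$ whenever $a_e^+[x]=a_e[y]$. We also require $|A_1(x)\cap A_2(x)|\leq1$. So the elements of $G$ have distinct pairs of coordinates, and by counting every pair occurs. If $A_1^+(x,y)\wedge A_2(x,y)$ holds and the first coordinate of $x$ is not last, we require the tiles of $x$ and $y$ to be horizontally compatible. The vertical condition is symmetric, and the tile at the origin is prescribed.

A model thus yields a tiling of the square of side~$N$. Conversely, a tiling yields a model when the sets $Z_k$ are large enough and all the relations are as small as the requirements allow.
\end{proof}

A transitive relation gives one more exponential, because an element can store a word of length $N$ in its successor set.

\begin{lemma}\label{lem:ordered}
In the ordered and transitive settings, finite satisfiability of $\FP^m$ is $m$-$\NExpTime$-hard.
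\end{lemma}

\begin{proof}
We add $|Z_m|=1$ to $\rho$, so that $|U_m|=2^N$. Code a point of the square of side $2^{N/2}=\sqrt{N_m}$ by a word in $\{0,1\}^N$, interleaving the bits of its coordinates. Fix a deterministic finite automaton that reads two words $X_1,X_2$ in parallel. Its last state should tell whether $X_2$ is equal to $X_1$, is its right neighbour or is its upper neighbour, and whether $X_1$ is the origin. Accordingly, a state imposes a requirement on a pair of tiles: equality, horizontal compatibility, vertical compatibility or nothing, together with the condition at the origin.

We use three kinds of elements, described by pairwise disjoint unary predicates.
\begin{itemize}
\item \emph{Bits.} For $e\in\{1,2\}$ and $b\in\{0,1\}$, the set $B_{e,b}\subseteq U$ has exactly one element in every class.
\item \emph{Cells.} For $e\in\{1,2\}$, the set $G_e$ has size $|U_m|$. Each of its elements carries one tile and sees at least $N$ elements of $B_{e,0}\cup B_{e,1}$.
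\item \emph{Nodes.} These are elements of $U$ labelled with a pair of bits $(b_1,b_2)$ and a state.
\end{itemize}
For every pair of bits, the first class contains a node labelled with this pair and with the state reached on it from the initial state. A node $x$ with bits $(b_1,b_2)$ and state $q$ satisfies the following.
\begin{enumerate}
\item[(i)] For $e=1,2$, it sees no element of $B_{e,1-b_e}\cap\Eq(x)$.
\item[(ii)] If $x\notin\Last$, then for every pair of bits it sees a node in $\Next(x)$ labelled with this pair and with the state reached on it from~$q$.
\item[(iii)] If $x\in\Last$, then it sees a cell of $G_1$ and a cell of $G_2$ whose tiles meet the requirement of~$q$.
\end{enumerate}
All of this is expressible in~$\FP^2$.

Consider a model with transitive~$T$. Say that a cell of $G_e$ \emph{has code} $X\in\{0,1\}^N$ if, for all $i$ and $b$, it sees the element of $B_{e,b}$ in class $i$ iff $X(i)=b$. A cell has at most one code. For any $X_1,X_2$, condition (ii) gives a path of nodes spelling these words. By (iii), its last node sees cells $g_1\in G_1$ and $g_2\in G_2$. Every node on the path sees whatever $g_e$ sees. So by (i), in class $i$ the cell $g_e$ does not see the element of $B_{e,1-X_e(i)}$. As it sees at least $N$ elements of $B_{e,0}\cup B_{e,1}$, it has code~$X_e$.

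Thus all $2^N$ codes occur in $G_e$, and since $|G_e|=2^N$, each occurs exactly once. Both sets of cells therefore assign a tile to every point. Taking $X_1=X_2$ shows that the two assignments coincide. The other requirements show that they form a tiling.

Conversely, take a tiling and a model of $\rho$ with large enough classes. Choose the bits, and let each $G_e$ have one cell for every code, carrying the corresponding tile. Arrange the nodes in a complete forest of branching four and depth $N$, with one level in each class. Link each leaf to the two cells spelled by its branch. The transitive closure is a strict partial order satisfying all the conditions.
\end{proof}

Corollary~\ref{cor:upper} and Lemmas~\ref{lem:plain} and~\ref{lem:ordered} give the exact complexities.

\begin{theorem}
For every $m\geq2$, finite satisfiability of $\FP^m$ is $(m{-}1)$-$\NExpTime$-complete in the plain setting and $m$-$\NExpTime$-complete in the ordered setting. Both statements hold with and without equality.
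\end{theorem}

\subsection{Transitivity with equality}\label{sec:undec}

A second transitive relation is ruled out by~\cite{PT23}. Our restriction on equality is also necessary. As in~\cite{BOPT21}, we reduce from Hilbert's tenth problem.

\begin{theorem}
Finite satisfiability of $\FP^2$ with equality and one transitive relation is undecidable.
\end{theorem}

\begin{proof}
The sentence $\forall x_1\forall x_2(x_1=x_2\rightarrow T(x_1,x_2))$ makes $T$ reflexive. Take a system of equations of the forms $u=1$, $u=v+w$ and $u=v\cdot w$ over the positive integers. Represent each unknown $u$ by the size of a non-empty set~$X_u$. The first two kinds of equations are Presburger constraints.

For each equation $u=v\cdot w$, take fresh sets $M\subseteq Y$ with $|Y|=|X_u|$ and $|M|=|X_w|$. For all $a\in Y$ we require $T(a)\subseteq Y$, $|T(a)|=|X_v|$ and $|T(a)\cap M|=1$. If $a\in Y$ sees $b$, then $T(b)\subseteq T(a)$, and these sets have equal size. So they coincide. By reflexivity, the sets $T(a)$ partition $Y$ into $|M|$ classes of size~$|X_v|$, and $|X_u|=|X_v|\cdot|X_w|$. Conversely, a solution gives a model in which the sets $Y$ are pairwise disjoint and $T$ is an equivalence relation.
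\end{proof}

\section{Presburger modal logic over transitive frames}

Formulae of Presburger modal logic are built from propositional letters by Boolean connectives, linear inequalities and congruences over terms~$\sharp\psi$. At a world $w$, the term $\sharp\psi$ counts the members of $T(w)$ that satisfy~$\psi$. This is a fragment of $\FP^2$ with no global counts. A \emph{cluster} is a class of the equivalence ``equal, or seeing each other''.

\subsection{Sketches}

Fix a formula $\varphi$, and let $\psi_1,\ldots,\psi_d$ be the formulae that it counts. A colour $t$ assigns truth values to the letters and constraints of~$\varphi$. It also assigns a residue to the term of each congruence, consistently with these truth values. There are $c=2^{O(|\varphi|)}$ colours. Each determines a vector $e_t\in\{0,1\}^d$ of truth values of the~$\psi_i$.

Let $\Sol(t)$ be the set of those $v\in\N^C$ for which the counts $\sum_u v_ue_u$ produce the truth values and residues prescribed by~$t$. It is defined by congruences and by a system $A_tv\geq b_t$ of at most $|\varphi|$ inequalities. The vector $A_tv$ depends only on $\sum_u v_ue_u$. A coloured transitive frame is \emph{correct} if $\vect{T(w)}\in\Sol(\col(w))$ for all~$w$. By induction on subformulae, $\varphi$ is satisfiable iff some correct frame has a world whose colour makes $\varphi$ true. We call such a world \emph{initial}.

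A \emph{direction} for $t$ is a vector $r\in\N^C$ with $A_tr\geq0$. If $v\in\Sol(t)$ and $q\in\N$ is divisible by all the moduli, then $v+qr\in\Sol(t)$.

\begin{definition}
A \emph{sketch} is a finite coloured transitive frame in which each world $w$ has a set $F(w)\subseteq C$ of \emph{free} colours, subject to two conditions.
\begin{enumerate}
\item[(S1)] If $w$ sees $u$, then $F(u)\subseteq F(w)$. If also $u$ sees $w$, then $\Sol(\col(u))=\Sol(\col(w))$.
\item[(S2)] Some vector of $\Sol(\col(w))$ agrees with $\vect{T(w)}$ outside $F(w)$, and some direction for $\col(w)$ has support exactly~$F(w)$.
\end{enumerate}
A world is \emph{complete} if it sees all its free colours, and a sketch is complete if all its worlds are. A successor of $w$ is \emph{tight} if its colour is not in~$F(w)$. A set of worlds is \emph{closed} if it contains the tight successors of its members.
\end{definition}

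A closed subset of a sketch induces a sketch.

\begin{lemma}\label{lem:fill}
Every complete sketch extends to a correct frame.
\end{lemma}

\begin{proof}
We repair the clusters one by one, each after all the other clusters that it sees. Until its repair, a world gains only successors of its free colours.

Let $w$ lie in the next cluster~$H$. By (S2), some $v\in\Sol(\col(w))$ agrees with the current vector $\vect{T(w)}$ outside $F(w)$ and dominates it on~$F(w)$. For each missing successor, choose an original successor $u$ of $w$ of the required colour, and add a copy $u'$ of~$u$. The copy is seen by the worlds of $H$ and by all worlds that see~$H$. It sees exactly what $u$ sees at the end of this step.

The frame stays transitive. Indeed, a world that sees $u'$ also sees~$u$. So for a path ending in an old world, we can replace the copies by their originals. For a path ending in a new world, the first world belongs to $H$ or sees~$H$.

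All worlds of $H$ now have successor vector $v$, so they are correct by (S1). Previously repaired worlds are unaffected, and each copy is correct because its original is. The worlds above $H$ gain only colours from $F(w)$, which are free for them.
\end{proof}

\begin{lemma}\label{lem:small}
There is a bound $B=2^{|\varphi|^{O(1)}}$ with the following property. If $\varphi$ is satisfiable, then it has a complete sketch with an initial world, together with heights $\hgt(w)\in[2c]$ and closed sets $\cl(w)$, such that:
\begin{enumerate}
\item[(a)] if $w$ sees $u$, then $\hgt(u)\leq\hgt(w)$, and the inequality is strict unless $u$ sees $w$;
\item[(b)] $w\in\cl(w)\subseteq\{w\}\cup T(w)$ and $|\cl(w)|\leq B$;
\item[(c)] if $u\in\cl(w)$, then $\cl(u)\subseteq\cl(w)$;
\item[(d)] for every colour in the cluster of $w$, the set $\cl(w)$ contains a world of this cluster with that colour.
\end{enumerate}
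\end{lemma}

\begin{proof}
Take a correct frame with an initial world. Imitation preserves correctness, so we may assume that $T$ is as in Lemma~\ref{lem:rank}. Put $\hgt(w)=2\rk(w)$ if $w$ sees itself, and $\hgt(w)=2\rk(w)+1$ otherwise. Let $w$ see~$u$. If $T(u)\neq T(w)$, then the rank drops. If $T(u)=T(w)$, then $u$ sees itself, and $w$ sees itself iff $u$ sees~$w$. This proves~(a).

\emph{Free colours.} Fix a colour $t$ and a number $\beta\geq1$. In the rational polyhedron $\{x\geq0\mid A_tx\geq b_t\}$, fix some coordinates to natural numbers with sum at most~$\beta$. At a vertex of the resulting polyhedron, at most $|\varphi|$ of the other coordinates are non-zero. By Cramer's rule their sum is at most $\Delta\beta$, where $\Delta=2^{|\varphi|^{O(1)}}$ depends only on~$\varphi$. Put $\gamma=\Delta+1\geq2$.

Call a subspace $V\subseteq\Q^d$ \emph{good} for $w$ if at most $\gamma^{d-\dim V}$ successors $u$ of $w$ have $e_{\col(u)}\notin V$. The whole space is good. The intersection of two incomparable good spaces has smaller dimension than both, so it is good too. Hence there is a least good space~$V(w)$. If $w$ sees $u$, then $V(w)$ is good for $u$, and so $V(u)\subseteq V(w)$. Let $F(w)$ consist of the colours $t$ that occur in $T(w)$ and have $e_t\in V(w)$. Then (S1), completeness and the first half of (S2) hold.

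To find a direction, put $\beta=\gamma^{d-\dim V(w)}$ and fix the coordinates outside $F(w)$ to their values in $\vect{T(w)}$. By the decomposition theorem for polyhedra, $\vect{T(w)}=x+r$, where $x$ is a convex combination of vertices, $r\geq0$ vanishes outside $F(w)$, and $A_{\col(w)}r\geq0$. Let $V'\subseteq V(w)$ be spanned by the vectors $e_t$ with $r_t>0$. At most $\beta+\Delta\beta=\gamma\beta$ successors of $w$ have a colour outside the support of~$r$. If $V'$ were smaller than $V(w)$, it would therefore be good. So $V'=V(w)$, and we can write $\sum_{t\in F(w)}e_t=\sum_t a_te_t$ with $a$ vanishing outside the support of~$r$. For large $\lambda$, the vector $\lambda r-a+\mathbf{1}_{F(w)}$ is non-negative, has support exactly $F(w)$, and gives the same counts as~$\lambda r$. A suitable multiple of it is the required direction.

\emph{Closures.} In every cluster, designate one world of each colour occurring there. Let $\cl(w)$ be the least closed set that contains $w$ and, with each member, the designated worlds of its cluster. Only the size bound needs proof.

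Let $Y$ consist of $w$, its tight successors, and the designated worlds of their clusters. Then $|Y|\leq(1+c)(1+\gamma^d)$. If $u\in Y$ and $V(u)=V(w)$, then the tight successors of $u$ are tight successors of $w$, so they already lie in~$Y$. Thus $\cl(w)$ is the union of $Y$ with the sets $\cl(u)$ for those $u\in Y$ with $\dim V(u)<\dim V(w)$. By induction on the dimension, $B=\big((1+c)(1+\gamma^d)\big)^{d+1}$ works.
\end{proof}

\begin{lemma}\label{lem:glue}
Let two sketches $X_1,X_2$ agree on their intersection $Y$, and let $Y$ be closed in both. Then the transitive closure of their union is a sketch, in which $X_1$ and $X_2$ are closed induced substructures.
\end{lemma}

\begin{proof}
On a shortest non-empty path between two worlds, no two consecutive edges lie in the same~$X_i$. An edge within $Y$ lies in both. So every new edge comes from a path $x,y,z$ with $y\in Y$, where $x$ and $z$ lie outside $Y$ and on opposite sides. In particular, both $X_i$ remain induced.

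For such a path, $F(z)\subseteq F(y)\subseteq F(x)$. If $z$ also sees $x$, then $y$ shares a cluster with $x$ on one side and with $z$ on the other. This gives (S1). As $Y$ is closed, $\col(z)\in F(y)\subseteq F(x)$. So no world gains a tight successor, which gives (S2) and closedness.
\end{proof}

\subsection{Algorithm}

We guess a sketch $X$ with at most $B$ worlds, one of them initial, and run $\textsc{Check}(X,\emptyset,2c)$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$\textsc{Check}(X,Y,h)$}
\KwData{A sketch $X$, a subset $Y\subseteq X$ and a number $h$}
\ForEach{$w\in X\setminus Y$ and $t\in F(w)$ such that $w$ sees no world of colour $t$ in $X$}{
Reject if $h=0$.\;
\textbf{guess} a closed set $Y'\subseteq X$ containing $w$.\;
\textbf{guess} a sketch $X'$ with at most $2B$ worlds, which has $Y'$ as a closed induced substructure and in which $w$ sees colour $t$.\;
Run $\textsc{Check}(X',Y',h-1)$.\;
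}
\end{algorithm}

\begin{lemma}\label{lem:check}
The algorithm has a run that never rejects iff $\varphi$ is satisfiable over a finite transitive frame.
\end{lemma}

\begin{proof}
We show by induction on $h$ that if $\textsc{Check}(X,Y,h)$ succeeds, then $X$ is a closed induced substructure of a sketch in which all worlds outside $Y$ are complete. Each recursive call gives such an extension of $X'$, in which $Y'$ is closed and all worlds outside $Y'$ are complete. We make the worlds outside $Y'$ fresh and attach these extensions one after another, using Lemma~\ref{lem:glue}. This completes all worlds of $X\setminus Y$, and all added worlds are complete. The top call thus yields a complete sketch, and Lemma~\ref{lem:fill} applies.

Conversely, we make all guesses inside the sketch of Lemma~\ref{lem:small}, starting with the closure of an initial world. We maintain that $X$ is a union of sets $\cl(\cdot)$ and that the worlds of $X\setminus Y$ have height at most~$h$. Given $w$ and $t$, choose a successor $u$ of $w$ of colour $t$ in the full sketch. It does not see $w$, since otherwise (c) and (d) would provide a successor of colour $t$ in~$X$. So $\hgt(u)<\hgt(w)\leq h$. The guesses $Y'=\cl(w)$ and $X'=\cl(w)\cup\cl(u)$ preserve the invariant.
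\end{proof}

\subsection{A matching lower bound}

We reduce from succinct quantified Boolean formulae. An instance has $N=2^n$ variables, the prefix $\exists z_1\forall z_2\exists z_3\ldots$, and a circuit deciding which triples of literals are clauses of the matrix. Truth of such formulae is $\ExpSpace$-hard, by the Cook--Levin encoding of alternating exponential time~\cite{CKS81}.

As in~\cite{KP09}, upper bounds on counts will force worlds to share successors. The additional power comes from percentages, which let a world ask for a successor with a specified address.

\begin{lemma}\label{lem:modalhard}
From such an instance one can compute in polynomial time a formula of Presburger modal logic with the following properties. If the instance is true, then the formula has a model over a finite strict partial order. If the instance is false, then the formula has no finite transitive model.
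\end{lemma}

\begin{proof}
By transitivity, we can impose conditions on all worlds reachable from the root. Each world has exactly one \emph{sort}, and an \emph{address} given by letters $a_1,\ldots,a_\ell$, where $\ell=O(n)$. For each sort $s$, a world may make one \emph{request}, whose address it stores in further letters. For each $j$, a requesting world must satisfy
$$\ell\cdot\sharp(s\wedge\neg a_j)<\sharp s\qquad\text{or}\qquad\ell\cdot\sharp(s\wedge a_j)<\sharp s,$$
according to whether the $j$-th requested bit is $1$ or~$0$. Summing over $j$ shows that some successor of sort $s$ has no wrong bit. Conversely, the inequalities hold once there are enough copies of such a successor. With auxiliary letters, we can relate the address of a world to its requests by any circuit of polynomial size.

For $0\leq i\leq N$ and $b\in\{0,1\}$, call the following triples of literals \emph{$(i,b)$-active}:
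\begin{itemize}
\item the clauses of the matrix, and the triples $(z_j,\neg z_j,\neg z_j)$ for all $j$;
\item the triples $(\alpha,\alpha,\alpha)$, where $\alpha$ is a literal over some $z_j$ with $j>i$;
\item if $i>0$, the triple $(\alpha,\alpha,\alpha)$, where $\alpha$ is the literal saying that $z_i=b$.
\end{itemize}
Number all triples of literals by $0,\ldots,k_{\max}$, using their binary codes. The sorts and their conditions are as follows.
\begin{itemize}
\item A world of sort $\mathit{lit}$ has a literal as its address.
\item A \emph{pointer} sees some $\mathit{lit}$-world, and all $\mathit{lit}$-worlds that it sees have the pointer's own address.
\item A \emph{checker} has an address $(i,b,k)$. If $k>0$, it requests the checker $(i,b,k-1)$. If triple $k$ is $(i,b)$-active, it requests a pointer whose address is a literal of this triple.
\item Worlds of sorts $\mathit{plus}_j$ and $\mathit{minus}_j$, for $0\leq j\leq n$, have no conditions.
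\item A world of sort $\mathit{game}_b$ has an address $i\leq N$ and requests the checker $(i,b,k_{\max})$. If $i<N$, it requests address $i+1$ for both game sorts when $z_{i+1}$ is universal, and for at least one otherwise. Its difference $\sharp\mathit{plus}_j-\sharp\mathit{minus}_j$ equals the $j$-th bit of $i$, and
$$\sharp\mathit{lit}+\sum_j2^j(\sharp\mathit{plus}_j-\sharp\mathit{minus}_j)\leq2N.$$
\end{itemize}
The root is a $\mathit{game}_0$-world with address~$0$.

Consider a $\mathit{game}_b$-world with address $i$ in a transitive model. Through its checkers and pointers, it sees a literal from every $(i,b)$-active triple. It also sees at most $2N-i$ worlds of sort $\mathit{lit}$. So it sees both literals over $z_j$ for $j>i$, and exactly one for $j\leq i$. This defines an assignment to $z_1,\ldots,z_i$, in which $z_i=b$ if $i>0$. A requested game world sees a subset of these literals, so its assignment extends the present one. For $i=N$ the assignment satisfies every clause. Hence the existential player has a winning strategy.

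Conversely, take the tree of a winning strategy, with one game world for each node. Add one $\mathit{lit}$-world and one pointer for each literal. Give every game world its own chain of checkers. These choose literals that the current assignment does not falsify, which is possible because the strategy wins. In the transitive closure, a game world with address $i$ sees $2N-i$ literals.

Now treat the worlds from the bottom up. Below each one, add enough copies of its requested successors, and enough $\mathit{plus}$- and $\mathit{minus}$-worlds, to meet its constraints. A copy has the same letters and successors as its original. The new worlds are seen only by the current world and the worlds above it, and no value of $\sharp\mathit{lit}$ changes. The result is a model over a strict partial order.
\end{proof}

\begin{theorem}\label{thm:modal}
Satisfiability of Presburger modal logic is $\ExpSpace$-complete over finite transitive frames, and also over finite strict partial orders.
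\end{theorem}

\begin{proof}
Hardness is Lemma~\ref{lem:modalhard}. For the upper bound we use Lemma~\ref{lem:check}. The recursion has depth at most $2c$, and each call stores a sketch of exponential size. Condition (S2) consists of integer programs of exponential size. So the algorithm runs in non-deterministic exponential space, and Savitch's theorem applies. For strict partial orders we allow only irreflexive sketches. The constructions in Lemmas~\ref{lem:fill}--\ref{lem:glue} preserve irreflexivity.
\end{proof}

\section{Conclusions and future work}

\subsection{Conclusions}

Over finite structures, the one-variable logic determines which kinds of counting can be added to the fluted fragment without losing decidability. This remains so with one strict partial order, and with one transitive relation in the absence of equality. For Presburger constraints, each further variable costs exactly one exponential, and a strict partial order costs exactly one more. In the modal fragment over finite transitive frames, passing from graded modalities to Presburger constraints raises the complexity from $\NExpTime$ to $\ExpSpace$.

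\subsection{Future work}

We do not know whether equality-free $\FP^2$ with an arbitrary transitive relation has elementary complexity. The proof of Lemma~\ref{lem:few}(b) breaks down on clusters, because changing the weight of a member of a cluster changes the successor set of that same member. It would also be interesting to extend Theorem~\ref{thm:transfer} to nested transitive relations $T_1\subseteq\cdots\subseteq T_k$, and to cardinality comparison over infinite structures.

\begin{thebibliography}{99}

\bibitem{ADEOW18}
I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel.
The support of integer optimal solutions.
\emph{SIAM J. Optim.}, 28(3):2152--2157, 2018.

\bibitem{BBR20}
F.~Baader, B.~Bednarczyk, and S.~Rudolph.
Satisfiability and query answering in description logics with global and local cardinality constraints.
In \emph{ECAI}, 2020.

\bibitem{Bed20}
B.~Bednarczyk.
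One-variable logic meets Presburger arithmetic.
\emph{Theor. Comput. Sci.}, 802:141--146, 2020.

\bibitem{BM21}
B.~Bednarczyk and J.~Michaliszyn.
``Most of'' leads to undecidability: Failure of adding frequencies to LTL.
In \emph{FoSSaCS}, 2021. arXiv:2007.01233.

\bibitem{BOPT21}
B.~Bednarczyk, M.~Or{\l}owska, A.~Pacanowska, and T.~Tan.
On classical decidable logics extended with percentage quantifiers and arithmetics.
In \emph{FSTTCS}, 2021. arXiv:2106.15250.

\bibitem{BKT20}
M.~Benedikt, E.~V. Kostylev, and T.~Tan.
Two variable logic with ultimately periodic counting.
In \emph{ICALP}, 2020. arXiv:2006.01193.

\bibitem{BLPT26}
M.~Benedikt, C.-H. Lu, A.~Perry, and T.~Tan.
Deciding two-variable logic with global and local Presburger quantification.
arXiv:2610.39108, 2026.

\bibitem{BLT25}
M.~Benedikt, C.-H. Lu, and T.~Tan.
Analysis of logics with arithmetic.
arXiv:2508.03574, 2025.

\bibitem{BGG97}
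E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}.
Springer, 1997.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{MC26}
\emph{Completeness for modal counting on several frame classes}.
Preprint, arXiv:2612.10277, 2026.

\bibitem{DL10}
S.~Demri and D.~Lugiez.
Complexity of modal logics with Presburger constraints.
\emph{J. Applied Logic}, 8(3):233--252, 2010.

\bibitem{GOR99}
E.~Gr\"adel, M.~Otto, and E.~Rosen.
Undecidability results on two-variable logics.
\emph{Arch. Math. Log.}, 38(4--5):313--354, 1999.

\bibitem{KP09}
Y.~Kazakov and I.~Pratt-Hartmann.
A note on the complexity of the satisfiability problem for graded modal logics.
In \emph{LICS}, pages 407--416, 2009.

\bibitem{Koj25}
D.~Kojelis.
On homogeneous models of fluted languages.
In \emph{CSL}, LIPIcs 326, article 9, 2025.

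\bibitem{KR07}
V.~Kuncak and M.~C. Rinard.
Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic.
In \emph{CADE}, pages 215--230, 2007.

\bibitem{Lip78}
L.~Lipshitz.
The Diophantine problem for addition and divisibility.
\emph{Trans. Amer. Math. Soc.}, 235:271--283, 1978.

\bibitem{PH08}
I.~Pratt-Hartmann.
On the computational complexity of the numerically definite syllogistic and related logics.
\emph{Bull. Symb. Log.}, 14(1):1--28, 2008.

\bibitem{PH21}
I.~Pratt-Hartmann.
Fluted logic with counting.
In \emph{ICALP}, LIPIcs 198, pages 141:1--141:17, 2021.

\bibitem{PST19}
I.~Pratt-Hartmann, W.~Szwast, and L.~Tendera.
The fluted fragment revisited.
\emph{J. Symb. Log.}, 84(3):1020--1048, 2019.

\bibitem{PT23}
I.~Pratt-Hartmann and L.~Tendera.
Adding transitivity and counting to the fluted fragment.
In \emph{CSL}, LIPIcs 252, article 32, 2023.

\end{thebibliography}
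\end{document}
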